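# Smoothness-Preserving Superpositions of Linear Charts on Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for neural network classifiers often assume that the features lie on a compact $s$-dimensional manifold in $\mathbb R^d$ with linear charts. In this paper, we ask whether every function on the manifold is a sum of equally smooth functions of finitely many fixed linear maps to $\mathbb R^s$. For every Hölder exponent $\tau\ne s$, we prove that bounded linear operators produce such a decomposition if and only if no component of the manifold is an ellipsoid. One set of operators serves all exponents above any given $\tau_0>s$, and random linear maps suffice when the manifold contains no piece of a convex quadric. The exponent $\tau=s$ is a true exception: there, no closed positively curved hypersurface has a bounded linear decomposition. If linearity is dropped and $\tau$ is not an integer, ellipses are the only obstruction. Finally, we transfer approximation bounds for norm-constrained networks from $\mathbb R^s$ to the manifold without adding a layer, and bound the excess risk under noisy labels.

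## 1 Introduction

Neural networks are routinely trained on data with very many coordinates and imperfect labels. A common explanation of their success is that the features occupy a manifold $\mathcal A\subset\mathbb R^d$ of small dimension $s$. To turn this explanation into an error bound, one has to reduce approximation on $\mathcal A$ to approximation in $\mathbb R^s$.

In their study of classification with noisy labels, Liu, Li, Yang and Wang [1, Section 6] use a particularly economical reduction. They cover $\mathcal A$ by open sets $U_1,\dots,U_C$ on which linear maps $\zeta_j:\mathbb R^d\to\mathbb R^s$ are injective, and approximate the target by

$$\phi=\sum_{j=1}^C\phi_j\circ\zeta_j,\tag{1.1}$$

where each $\phi_j$ is a network with $s$ inputs. The maps $\zeta_j$ are absorbed into the first layer. No part of the network has to decide which chart contains the input.

The argument in [1] obtains the summands from a partition of unity. However, $\zeta_j$ is injective only on $U_j$, so a function placed on $U_j$ reappears on every other sheet of $\mathcal A$ above $\zeta_j(U_j)$. These copies cannot be ignored. For example, the unit circle is covered by four arcs on which $x_1$ or $x_2$ is a chart, yet $x_1x_2$ is orthogonal to every sum $g_1(x_1)+g_2(x_2)$.

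This leads to the following question. *Can one choose finitely many linear maps to $\mathbb R^s$ so that the copies cancel, and every Hölder function on $\mathcal A$ is an exact sum $\sum_jg_j\circ\zeta_j$ with no loss of smoothness?* The smoothness of the $g_j$ is essential, because it determines the approximation rate. We obtain four results.

(1) **Linear decompositions without loss of smoothness.** For $\tau\neq s$, the $g_j$ can be produced by bounded linear operators on every manifold with no ellipsoid component. If the manifold contains no piece of a convex quadric, the maps $\zeta_j$ can be drawn at random (Theorem 4.1).

(2) **Two obstructions.** Such operators do not exist on an ellipsoid at any exponent. At $\tau=s$, they do not exist on any closed positively curved hypersurface (Theorem 4.2).

(3) **Nonlinear decompositions.** For noninteger $\tau$, a decomposition without loss exists unless a component is an ellipse (Theorem 4.3).

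(4) **Error bounds.** On these manifolds, networks of the form (1.1) inherit the uniform approximation rates of networks on $\mathbb R^s$ (Theorem 7.1).

Section 2 discusses earlier work and Section 3 fixes the definitions. The main theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 applies them to networks, and Section 8 lists what remains open.

## 2 Related Works

### 2.1 Superpositions and projections

Kolmogorov [2] represented continuous functions on a cube as sums of univariate functions of fixed inner functions. The inner functions cannot be smooth; see Vitushkin and Henkin [3]. Sums with linear inner maps are known as sums of generalized ridge functions. The books of Pinkus [4] and Ismailov [5] give criteria for representation along prescribed directions, in terms of alternating sums over paths. Pinkus [6] studied when the terms of a smooth ridge sum on all of $\mathbb R^d$ are smooth. In that problem the representation is assumed to exist.

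The closest work concerns a dual uniqueness problem. Jaming and Kellay [7] showed that two suitable projections determine an absolutely continuous measure on several classes of plane curves. Gröchenig and Jaming [8] proved that two generic hyperplane projections determine a measure on a quadric. Both papers use the involution that exchanges the ends of parallel chords, a device that goes back to John [9] and that we also use. On a compact set, uniqueness is equivalent to density of the ridge sums. It gives neither exact representation nor control of derivatives. We know of no published theorem that preserves Hölder smoothness on general manifolds.

Several other ideas below are borrowed. The estimate in Lemma 5.2 is of Lasota–Yorke type [10]. Lemma 5.3 is modelled on Segre's lemma of tangents [11]. Working inward from a convex hull is familiar in tomography [12]. Spectral gaps have been used to construct equidecompositions [13]. An equation with bounded solutions but no bounded linear solution operator appears in the work of Bourgain and Brezis [14].

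### 2.2 Error estimation on manifolds

Shaham et al. [15], Schmidt-Hieber [16] and Chen et al. [17] obtained rates governed by the intrinsic dimension. Their networks use additional layers to localize to charts. Nagler and Langer [18] recently treated deep networks on sets of low Minkowski dimension. On Euclidean domains, Jiao et al. [19] proved approximation bounds under a norm constraint, and Yang and Zhou [20] improved them using one hidden layer. Section 7 carries such bounds to manifolds at the same depth.

## 3 Setup of the Superposition Problem

Throughout, $\mathcal A\subset\mathbb R^d$ is a compact embedded $C^\infty$ manifold without boundary, of dimension $1\le s<d$. It need not be connected. We write $T_x$ for its tangent space at $x$. A *projection* is a linear surjection $\zeta:\mathbb R^d\to\mathbb R^s$. Its kernel belongs to the Grassmannian $\mathbb G$ of $(d-s)$-dimensional subspaces.

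**Definition 3.1.** Let $\tau=r+\omega$, where $r\ge0$ is an integer and $\omega\in(0,1]$. The space $\mathcal C^\tau(\mathbb R^s)$ has norm

$$\|g\|_\tau=\|g\|_{C^r}+[g]_\tau,\qquad [g]_\tau=\sup_{z\ne z'}\frac{\|D^rg(z)-D^rg(z')\|}{|z-z'|^\omega}.$$

Derivatives carry the multilinear operator norm. The space $\mathcal C^\tau(\mathcal A)$ is defined through a finite atlas. As in [1], an integer exponent gives the Sobolev space $W^{\tau,\infty}$.

**Definition 3.2.** Projections $\zeta_1,\dots,\zeta_C$ give a *superposition of order $\tau$* if every $f\in\mathcal C^\tau(\mathcal A)$ can be written on $\mathcal A$ as

$$f=\sum_{j=1}^Cg_j\circ\zeta_j,\qquad g_j\in\mathcal C^\tau(\mathbb R^s).$$

The superposition is *linear* if one can take $g_j=S_jf$ with bounded linear maps $S_j:\mathcal C^\tau(\mathcal A)\to\mathcal C^\tau(\mathbb R^s)$.

Even without linearity, the open mapping theorem allows us to require $\sum_j\|g_j\|_\tau\lesssim\|f\|_\tau$.

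**Definition 3.3.** Let $L\subset\mathbb R^d$ be an affine subspace of dimension $s+1$, with direction space $\vec L$. An *ovaloid* is the smooth boundary of a convex body in $L$ whose second fundamental form is everywhere definite. A *convex quadric* is a set $Q=\{q=0\}\subset L$, where in suitable affine coordinates $(w,t)\in\mathbb R^s\times\mathbb R$,

$$q(w,t)=|w|^2-p(t),\tag{3.1}$$

and $p$ is a polynomial of degree at most two with a simple real zero.

Thus $Q$ is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. An *ellipse* is an ellipsoid with $s=1$. The quadratic part $q_2$ of $q$ is positive definite on every tangent space of $Q$. A *symmetry* of $Q$ is an affine bijection of $L$ that preserves $q$. If $q_2(e)>0$, then

$$R_e(z)=z-\frac{dq_z(e)}{q_2(e)}\,e\tag{3.2}$$

is a symmetry of determinant $-1$. It exchanges the ends of each chord parallel to $e$.

We write $B(a,\rho)$ for an open ball and $B_\rho=B(0,\rho)$. The notation $a\lesssim b$ means $a\le cb$ with a constant $c>0$.

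## 4 The Superposition Theorems

**Theorem 4.1.** *Let $I=[\tau_0,\tau_1]\subset(0,s)$ or $I=[\tau_0,\infty)\subset(s,\infty)$. Suppose that no component of $\mathcal A$ is an ellipsoid. Then there are projections $\zeta_1,\dots,\zeta_C$ and linear maps $S_1,\dots,S_C$, bounded from $\mathcal C^\tau(\mathcal A)$ to $\mathcal C^\tau(\mathbb R^s)$ for every $\tau\in I$, such that*

$$f=\sum_{j=1}^C(S_jf)\circ\zeta_j\qquad\text{for all }f\in\mathcal C^{\tau_0}(\mathcal A).$$

*If no nonempty open subset of $\mathcal A$ lies on a convex quadric, the kernels can be taken from any prescribed dense subset of $\mathbb G$.*

*Proof.* See Section 5. ∎

When $I$ is unbounded, the theorem decomposes $C^\infty$ functions into $C^\infty$ terms. Its last assertion applies to every connected real-analytic manifold other than an ellipsoid. For such a manifold, almost every sequence of independent standard Gaussian $s\times d$ matrices has a finite initial segment that works.

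Neither of the two exclusions in Theorem 4.1 can be removed.

**Theorem 4.2.** *There is no linear superposition of order $\tau$ in either of the following cases:*

1. *a component of $\mathcal A$ is an ellipsoid, and $\tau>0$ is arbitrary;*
2. *a component of $\mathcal A$ is an ovaloid, and $\tau=s$.*

**Theorem 4.3.** *Let $\tau>0$ be a noninteger. A superposition of order $\tau$ exists if and only if no component of $\mathcal A$ is an ellipse.*

*Proof.* Both theorems are proved in Section 6. ∎

In particular, an ovaloid has a linear superposition of order $\tau$ exactly when $\tau\ne s$ and it is not an ellipsoid.

**Remark 4.4.** The rank $s$ used in [1] is the borderline case. Maps of smaller rank cannot preserve smoothness, by comparison of the metric entropies of Hölder balls. With rank $s+1$, a generic kernel avoids all secant and tangent directions at a given point. A small neighbourhood of that point then produces no copies, and a partition of unity suffices.

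The proof of Theorem 4.1 makes use of the copies. When a fibre contains just two relevant points, a function can be moved from one point to the other at the cost of a ridge function. A closed sequence of such moves may dilate the manifold. Dilation by a factor $\mu$, followed by redistribution, multiplies the leading Hölder seminorm by about $\mu^{\tau-s}$. This gives a contraction whenever $\tau\ne s$. If no dilation is available, the manifold must be a quadric.

## 5 Proof of Theorem 4.1

Subsection 5.1 defines the moves. Subsections 5.2 and 5.3 treat the two local alternatives, and Subsection 5.4 gives the global argument.

Fix $I$ and a dense set $\mathcal V\subset\mathbb G$. We assume that either $\mathcal V=\mathbb G$, or no nonempty open subset of $\mathcal A$ lies on a convex quadric. Ellipsoid components are allowed until the end of the section.

### 5.1 Error analysis

Let $\Sigma\subset\mathcal A$ be compact. An *operator on $\Sigma$* is a linear map, defined on functions supported in $\Sigma$, that is bounded from $\mathcal C^\tau$ to $\mathcal C^\tau$ for every $\tau\in I$. We call it *negligible* if it has the form

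$$f\longmapsto\sum_j(S_jf)\circ\zeta_j+\sum_i\alpha_i(f)e_i.\tag{5.1}$$

Here both sums are finite, $\ker\zeta_j\in\mathcal V$, the $S_j$ are operators, the $\alpha_i$ are continuous linear functionals on $\mathcal C^{\tau_0}$, and $e_i\in C^\infty(\mathcal A)$. Negligible operators are closed under linear combinations and under composition on the right with operators.

A point is *good* if the identity is negligible on some compact neighbourhood of it. The remaining points are *bad*, and they form a compact set $F$. By a partition of unity, the identity is negligible on every compact set of good points.

A *triple* $(x,y,V)$ consists of distinct points $x,y\in\mathcal A$ and $V\in\mathbb G$ with

$$x-y\in V,\qquad V\cap T_x=V\cap T_y=\{0\}.$$

A projection $\zeta$ with kernel $V$ is a chart on neighbourhoods $U$ of $x$ and $U'$ of $y$. It defines the *slide* $\gamma^V_{xy}=(\zeta|_{U'})^{-1}\circ\zeta|_U$, which sends $x$ to $y$.

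The triple is *exact* if $f\mapsto f+f\circ\gamma^V_{xy}$ is negligible on a compact neighbourhood of $y$. Compositions are always extended by zero. Exactness is symmetric in $x$ and $y$. A triple is *stable* if all triples in a neighbourhood of it whose kernel lies in $\mathcal V$ are exact. The stable triples form an open set.

A *chain of length $k$* is a composition of $k$ slides, each of which defines a stable triple at every point of its domain. Inverses and compositions of chains are chains.

**Lemma 5.1.**

1. *If a chain $\gamma$ has length $k$ and all its kernels lie in $\mathcal V$, then $f\mapsto f-(-1)^kf\circ\gamma$ is negligible on every compact subset of its image.*
2. *Every chain can be approximated in $C^1$, on compact subsets of its domain, by chains of the same length with kernels in $\mathcal V$.*
3. *If $y$ belongs to a stable triple, there are chains $\Phi_a$ of length two, defined on a fixed neighbourhood of $y$ and depending smoothly on $a$ near $y$, with $\Phi_a(y)=a$ and $\Phi_y=\mathrm{id}$.*

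*Proof.* For one slide, (1) follows from a partition of unity. The general case is a telescoping sum. For (2), perturb each kernel into $\mathcal V$, and use the implicit function theorem and the openness of stability.

For (3), let $(x,y,V)$ be stable and write $V=\mathbb R(x-y)\oplus V'$. Put $V_a=\mathbb R(x-a)\oplus V'$ and $\Phi_a=\gamma^{V_a}_{xa}\circ\gamma^V_{yx}$. ∎

### 5.2 Contraction by dilations

Let $H_y$ be the closure in $GL(T_y)$ of the group of derivatives at $y$ of chains that fix $y$.

**Lemma 5.2.** *If $y$ belongs to a stable triple and $H_y$ contains $\varrho\,\mathrm{Id}$ for some positive $\varrho\ne1$, then $y$ is good.*

*Proof.* Take coordinates centred at $y$. After rescaling them, we may assume that for $|a|\le5$ the chain $\Phi_a$ is defined on $B_2$ and satisfies $\|D\Phi_a-\mathrm{Id}\|<1/10$.

Let $\mu\in\varrho^{2\mathbb Z}$, to be chosen below. Taking an even power of a suitable chain gives a chain $\theta$ of even length with $\theta(0)=0$ and $\|\mu^{-1}D\theta-\mathrm{Id}\|<1/10$ near $0$. Set $m=\lceil\mu\rceil$.

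For small $\delta>0$, take a smooth partition of unity $(\chi_a)_{a\in\delta\mathbb Z^s}$ with $\operatorname{supp}\chi_a\subset B(a,\sqrt s\,\delta)$. For $b\in(\delta/m)\mathbb Z^s$, let $a(b)\in\delta\mathbb Z^s$ be obtained by rounding each coordinate down. Each $a$ arises from exactly $m^s$ points $b$. For $|b|\le4$, define

$$\gamma_b=\Phi_{a(b)}\circ\theta\circ\Phi_b^{-1},\qquad O_b=B(b,4\sqrt s\,\delta/\mu).$$

If $\delta$ is small enough in terms of $\mu$ and $\theta$, then $\gamma_b$ is defined near $\overline{O_b}$, sends $b$ to $a(b)$, and satisfies $\|\mu^{-1}D\gamma_b-\mathrm{Id}\|<1/2$. Hence $\gamma_b(O_b)\supset B(a(b),2\sqrt s\,\delta)$. For $f$ supported in $\overline{B_2}$, put

$$E_0f=m^{-s}\sum_b(\chi_{a(b)}f)\circ\gamma_b.$$

The term indexed by $b$ has compact support in $O_b$, and $E_0f$ is supported in $\overline{B_3}$ for small $\delta$.

To bring the support back, cover $\overline{B_3}$ by balls $B(a_i,1/2)$ with $|a_i|\le3$, whose number depends only on $s$. Take a subordinate partition of unity $(\eta_i)$, and set

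$$E_1f=\sum_i(\eta_if)\circ\Phi_{a_i},\qquad E=E_1E_0.$$

Then $Ef$ is supported in $B_1$. Only finitely many chains occur in $E$, and all have even length. By Lemma 5.1(2), we can move their kernels into $\mathcal V$ while keeping the derivative bounds and the support properties. Lemma 5.1(1) then shows that

$$\mathrm{Id}-E=(\mathrm{Id}-E_0)+(\mathrm{Id}-E_1)E_0\quad\text{is negligible on }\overline{B_2}.\tag{5.2}$$

We next estimate $E$. Suppose that $0\le\chi\le1$, that $\|D\gamma\|\le\Lambda$ on a closed ball, and that $(\chi f)\circ\gamma$ is supported in its interior. Then

$$[(\chi f)\circ\gamma]_\tau\le\Lambda^\tau[f]_\tau+c'\|f\|_{C^r}.$$

Indeed, the only term of the $r$-th derivative that contains $D^rf$ is $((\chi D^rf)\circ\gamma)(D\gamma,\dots,D\gamma)$. All other terms are Lipschitz with constant $\lesssim\|f\|_{C^r}$.

Each point lies in at most $N=(9\sqrt s\,m/\mu)^s$ of the balls $O_b$. The seminorm of a sum with this overlap is at most $2N$ times the largest seminorm of a term. Using $\Lambda=2\mu$ in $E_0$ and $\Lambda=2$ in $E_1$, we obtain

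$$\|Ef\|_\tau\le c_s4^\tau\mu^{\tau-s}\|f\|_\tau+c'\|f\|_{C^r}.\tag{5.3}$$

The constant $c_s$ depends only on $s$, whereas $c'$ may depend on $\tau$ and on all the choices made. Choose $\mu$ small if $I\subset(s,\infty)$ and large if $I\subset(0,s)$, so that $c_s4^\tau\mu^{\tau-s}\le1/6$ for every $\tau\in I$.

Let $X^\tau$ be the space of $\mathcal C^\tau$ functions supported in $\overline{B_1}$. By (5.3) and Lemma A.1, $\mathrm{Id}-E$ is Fredholm of index zero on each $X^\tau$.

Let $r_0$ correspond to $\tau_0$ in Definition 3.1. For every $\epsilon>0$ there is a finite-rank map $\Pi:X^{\tau_0}\to C_c^\infty(B_2)$ with

$$\|\Pi f\|_{\tau_0}\le2\|f\|_{\tau_0},\qquad\|f-\Pi f\|_{C^{r_0}}\le\epsilon\|f\|_{\tau_0}.$$

To construct it, mollify $f$ and replace the convolution integral by a sufficiently fine Riemann sum. For small $\epsilon$, (5.3) shows that $E'=E(\mathrm{Id}-\Pi)$ has norm less than one on $X^{\tau_0}$.

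Thus $\mathrm{Id}-E'$ is injective on every $X^\tau$, $\tau\in I$. It has index zero, being a finite-rank perturbation of $\mathrm{Id}-E$. Its inverse $G$ is therefore bounded on every $X^\tau$. Finally,

$$\mathrm{Id}=(\mathrm{Id}-E)G+E\Pi G.$$

The first term is negligible by (5.2), and the second has finite rank and smooth range. Hence $y$ is good. ∎

### 5.3 Rigidity in the absence of dilations

**Lemma 5.3.** *Let $(x,y,V)$ be a stable triple with $y$ bad. Suppose that:*

- *$H_y$ contains the orthogonal group of some inner product on $T_y$;*
- *some linear function, restricted to $\mathcal A$, has a nondegenerate local extremum at $y$;*
- *no neighbourhood of $x$ lies in an $s$-dimensional affine subspace.*

*Then neighbourhoods of $x$ and $y$ lie on one convex quadric.*

*Proof.* Let $A\in H_y$. By the singular value decomposition, $H_y$ contains the diagonal matrix of singular values of $A$. The product of its $s$ cyclically permuted copies is $|\det A|\,\mathrm{Id}$. Lemma 5.2 therefore forces $|\det A|=1$.

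Fix a nonzero $\xi_y\in\bigwedge^sT_y$ and transport it by chains. By the preceding paragraph, this gives a vector $\xi_z\in\bigwedge^sT_z$, well defined up to sign, at every point $z$ near $x$ or $y$.

Write $V=\mathbb R(x-y)\oplus V'$. Choose connected neighbourhoods $U$ of $x$ and $U'$ of $y$ so small that $(u,v,\mathbb R(u-v)\oplus V'')$ is stable for all $u\in U$, $v\in U'$ and $V''$ near $V'$. The derivative of a slide is the identity modulo its kernel. Consequently,

$$\xi_u\wedge(v-u)\wedge\nu=\pm\,\xi_v\wedge(u-v)\wedge\nu\ne0$$

whenever $\nu=e_1\wedge\dots\wedge e_{d-s-1}$ and $(e_i)$ is near a basis of $V'$. For fixed $u,v$, the sign is locally constant and both sides are multilinear in $(e_i)$. It follows that

$$\xi_u\wedge(v-u)=\pm\,\xi_v\wedge(u-v)\ne0.\tag{5.4}$$

In particular, $T_u+\mathbb R(v-u)=T_v+\mathbb R(v-u)$. Take $u=x$. The image of $v-x$ in $\mathbb R^d/T_x$ is nonzero, and its derivatives in $v$ are parallel to it. Its direction is therefore constant on $U'$. Thus

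$$U'\subset L:=x+T_x+\mathbb R(y-x).$$

The same argument with $v=y$ gives $U\subset L$. By the last two hypotheses, each of $U$ and $U'$ affinely spans $L$.

Identify $\bigwedge^{s+1}\vec L$ with $\mathbb R$, and define affine functions on $L$ by $\Theta_z(z')=\xi_z\wedge(z'-z)$. By (5.4) and connectedness, we can choose the signs so that $\Theta_u>0$ on $U'$ and $\Theta_v>0$ on $U$. Then

$$\Theta_u(v)=\Theta_v(u)\qquad(u\in U,\ v\in U').$$

Choose an affine basis $(v_i)$ of $L$ inside $U'$, with barycentric coordinates $(b_i)$, and put

$$\Psi(z,z')=\sum_i\Theta_{v_i}(z)\,b_i(z').$$

For $u\in U$ we have $\Psi(u,\cdot)=\Theta_u$. Hence $\Psi(u,v)=\Theta_v(u)$ for $v\in U'$. Since $U$ spans $L$, this gives $\Psi(\cdot,v)=\Theta_v$. The quadratic polynomial $q(z)=\Psi(z,z)$ thus vanishes on $U\cup U'$.

Let $v(t)$ be a curve in $U'$ with $v(0)=y$ and $v'(0)=e\ne0$. The derivative $\partial_t\Psi(v(t),v(t'))$ vanishes when $t=t'$. Differentiating along the diagonal gives

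$$q_2(e)=-d\Theta_y(v''(0)).$$

On $\vec L$, the linear function in the second hypothesis is a multiple of $d\Theta_y$. Its Hessian is definite, so $q_2$ is definite on $T_y$. Differentiating $q(v(t))=0$ twice gives $dq_y(v''(0))=-2q_2(e)\neq0$. Completing the square along $T_y$ now puts $q$ or $-q$ in the form (3.1). ∎

### 5.4 The bad set

Let $\Omega$ be the set of bad points that have a neighbourhood $U$, lying on a convex quadric $Q$, with the following property.

**(Q)** Whenever a symmetry $g$ of $Q$ sends a point $u\in U$ into $U$, it agrees near $u$ with a chain whose length $k$ satisfies $(-1)^k=\det g$.

If $\Omega\ne\emptyset$, then $\mathcal V=\mathbb G$ by our standing assumption. Lemma 5.1(1) then applies to all chains, so chains preserve goodness. Nearby points $u,v$ of $Q$ are exchanged by $R_{u-v}$. Hence $\Omega$ is open.

By Lemma B.1(1), each component $\Omega_0$ of $\Omega$ lies on a single quadric $Q$. Property (Q) holds with $U=\Omega_0$: join $u$ to $g(u)$ by finitely many reflections in short chords, and correct by a symmetry that fixes $g(u)$. A partition of unity now shows that, for every symmetry $g$,

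$$f\mapsto f-(\det g)\,f\circ g\quad\text{is negligible on compact subsets of }\Omega_0\cap g(\Omega_0).\tag{5.5}$$

**Lemma 5.4.** *We have $F=\Omega$. Consequently, $F$ is a union of components of $\mathcal A$, each of which is an ellipsoid.*

*Proof.* Suppose that the compact set $F'=F\setminus\Omega$ is nonempty.

*Step 1: an extreme point.* Almost every linear function $h$ is a Morse function on $\mathcal A$ and has a unique maximizer $x$ on $F'$. This follows from Sard's theorem and the almost everywhere differentiability of the support function of $F'$. Call such an $h$ generic. We claim that $h$ can be chosen so that

$$x\text{ is a regular point of }h|_{\mathcal A},\quad\text{or}\quad x\text{ is interior to }F'\text{ in }\mathcal A.\tag{5.6}$$

Suppose that $x$ is critical and not interior. Every $h'$ near $h$ has exactly one critical point in a fixed neighbourhood of $x$, and this point depends continuously on $h'$. Choose $y\notin F'$ close to $x$, and compose $h$ with the orthogonal projection onto the normal space at $y$. The resulting function is close to $h$ and critical at $y$. For a generic $h'$ sufficiently close to it, the critical point near $x$ lies outside $F'$. The maximizer of $h'$ on $F'$ is near $x$, so it is regular. This proves the claim.

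Translate so that $x=0$. Then $F'\cap\{h\ge0\}=\{x\}$.

*Step 2: the other bad points at height zero.* Let $\Omega_0\subset Q$ be a component of $\Omega$ that meets $\{h=0\}$. Its boundary lies in $F'$, so the maximum of $h$ on $\overline{\Omega_0}$ is attained at a point $z\in\Omega_0$. Since $h$ is Morse, it is not constant on $L$. Hence $T_z=\vec L\cap\ker h$, and $q$ has the form (3.1) with $t=h$.

The section $\Sigma=Q\cap\{h=0\}$ is therefore a point or a sphere $|w|^2=p(0)>0$. Let $D$ be the part of the sheet of $Q$ through $z$ on which $h\ge0$. If $\Sigma$ is a point, then $x\notin D$, and $D$ is that point or a whole ellipsoid. Otherwise $D$ is a closed cap with boundary $\Sigma$. In each case, $D\setminus\{x\}$ is connected, contains $z$, and misses the boundary of $\Omega_0$. Thus

$$D\setminus\{x\}\subset\Omega_0.\tag{5.7}$$

By (5.6), the part of $(\mathcal A\cap\{h\ge0\})\setminus\{x\}$ in a suitable neighbourhood of $x$ is connected or empty. It misses $F'$, so it meets at most one component of $\Omega$. Outside that neighbourhood, $F\cap\{h=0\}$ is a compact subset of $\Omega$. We obtain a finite disjoint union

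$$F\cap\{h=0\}=\Sigma_0\cup\Sigma_1\cup\dots\cup\Sigma_k.$$

For $i\ge1$, the set $\Sigma_i=Q_i\cap\{h=0\}$ lies in a component $\Omega_i$ of $\Omega$, where $Q_i\subset L_i$ is the corresponding quadric. The set $\Sigma_0$ contains $x$, and it is either $\{x\}$ or the boundary of a cap satisfying (5.7).

*Step 3: discarding $\Sigma_1,\dots,\Sigma_k$.* Choose $\epsilon_0>0$ so that each $N_i=Q_i\cap\{|h|<\epsilon_0\}$, $i\geq1$, has closure in $\Omega_i$. These closures miss $\Sigma_0$. The set $F_0=F\setminus\bigcup_iN_i$ is compact, and $F_0\cap\{h=0\}=\Sigma_0$.

Fix a closed ball $B$ containing all points within distance one of $\mathcal A$. Call an affine $(d-s)$-plane $P$ that meets $\mathcal A$ *almost level* if $|h|<\epsilon$ on $P\cap B$. For sufficiently small $\epsilon$, the following holds.

**(∗)** Let $P=u+V$ be almost level. Let $u,v\in P\cap\mathcal A$ lie outside $\bigcup_i\overline{N_i}$, with $V\cap T_u=V\cap T_v=\{0\}$ and $P\cap F_0\subset\{u,v\}$. If $u\ne v$, then $(u,v,V)$ is stable. If $u=v$, then $u$ is good.

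By transversality and compactness, the hypotheses persist under small perturbations, keeping $u=v$ in the second case. We may therefore assume $V\in\mathcal V$, and in the first case it suffices to prove exactness.

Let $\zeta$ have kernel $V$, let $O$ be a small closed ball about $\zeta(u)$, and put $Z=\mathcal A\cap\zeta^{-1}(O)$. Then $|h|<\epsilon<\epsilon_0$ on $Z$. The set $Z$ splits into disjoint compact pieces: the sheets through $u$ and $v$, the sets $Z\cap N_i$, and a set of good points.

Given $f$ supported near $v$, let $g$ be the function supported in $O$ with $g\circ\zeta=f$ on the sheet through $v$. The restriction of $g\circ\zeta$ to each piece is an operator in $f$. On the good piece this operator is negligible.

For the piece $Z\cap N_i$, choose a unit vector $e\in V\cap\vec L_i$, which exists by a dimension count. Since $P$ is almost level, $|h(e)|<2\epsilon$. Thus $q_2(e)$ is bounded below, and by (3.2) the reflection $R_e$ changes $h$ by $O(\epsilon)$ on $N_i$. It also preserves $\zeta$. For small $\epsilon$, it therefore maps $Z\cap N_i$ onto itself. The restriction $f_i$ of $g\circ\zeta$ to this piece satisfies $f_i=\frac12(f_i+f_i\circ R_e)$, so $f\mapsto f_i$ is negligible by (5.5).

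Subtracting these pieces from $g\circ\zeta$ leaves $f+f\circ\gamma^V_{uv}$ if $u\ne v$, and $f$ if $u=v$. This proves (∗).

*Step 4: the contradiction.* There are three cases.

*Case 1: $x$ is regular and $\Sigma_0=\{x\}$.* Choose $V\subset\ker h$ complementary to $T_x$. By (∗), $x$ is good, which is impossible.

*Case 2: $\Sigma_0$ is the boundary of a cap $D\subset Q$.* Since $D\subset\mathcal A$, we have $T_x=T_xQ$, and $\mathcal A$ is not flat near $x$. Choose $y\in\Sigma_0\setminus\{x\}$ and $V\in\mathbb G$ with

$$V\subset\ker h,\qquad V\cap\vec L=\mathbb R(x-y).$$

The plane $x+V$ meets $F_0$ only at $x$ and $y$, transversally. So $(x,y,V)$ is stable by (∗).

Since $y\in\Omega$, Lemma B.1(2) shows that $H_y$ contains an orthogonal group. Lemmas 5.3 and B.1(1) imply that a neighbourhood of $x$ lies on $Q$. The slide $\gamma^V_{xy}$ is then the restriction of $R_{x-y}$. Conjugating by it transfers property (Q) from $y$ to $x$. Hence $x\in\Omega$, which is impossible.

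*Case 3: $x$ is interior to $F'$.* Here $\Sigma_0=\{x\}$, and $x$ is a nondegenerate local maximum of $h|_{\mathcal A}$. Choose linear coordinates $(w,t,w')\in\mathbb R^s\times\mathbb R\times\mathbb R^{d-s-1}$, with $t=h$, in which a neighbourhood $U$ of $x$ is a graph

$$w\mapsto(w,\varphi(w),\tilde\varphi(w))$$

over a ball. We have $\varphi(0)=0$, $D\varphi(0)=0$ and $D^2\varphi<0$.

For distinct $u,v\in U$, put $V_{uv}=\mathbb R(u-v)\oplus\{w=0,\,t=0\}$. By strict concavity, $u+V_{uv}$ meets $U$ only at $u$ and $v$, transversally. As $u,v\to x$, the maximum of $|h|$ on $(u+V_{uv})\cap B$ tends to zero. Moreover, $|h|$ is bounded away from zero on $F_0\setminus U$. By (∗), the triple $(u,v,V_{uv})$ is stable for all distinct $u,v$ near $x$.

In the coordinate $w$, the slide from $0$ to $be$ has the form $w\mapsto w+b(w)e$, where $b(0)=b$ and

$$\int_0^1D\varphi\big(w+\vartheta\,b(w)e\big)e\,d\vartheta=\text{constant}.\tag{5.8}$$

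Differentiate at $w=0$ and let $b\to0$. The derivative of the slide tends to the reflection

$$z\longmapsto z-2\,\frac{D^2\varphi(0)(z,e)}{D^2\varphi(0)(e,e)}\,e.$$

Composing the slide with $\Phi_{be}^{-1}$ from Lemma 5.1(3) gives a chain that fixes $x$ and has the same limiting derivative. Thus $H_x$ contains the orthogonal group of $-D^2\varphi(0)$.

Apply Lemma 5.3 with $x$ as the bad point. A neighbourhood of $x$ lies on a convex quadric, and the slides just constructed are restrictions of the reflections $R_{u-v}$. By Lemma B.1(2) and (3), property (Q) holds near $x$. Again $x\in\Omega$, which is impossible.

We conclude that $F=\Omega$ is open and compact. Each of its components is a component of $\mathcal A$ and a compact sheet of a convex quadric, hence an ellipsoid. ∎

*Proof of Theorem 4.1.* By Lemma 5.4, $F$ is empty. The identity on $\mathcal A$ therefore has the form (5.1).

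Choose polynomials $p_i$ so close to $e_i$ in $\mathcal C^{\tau_0}(\mathcal A)$ that

$$Jf=\sum_i\alpha_i(f)(e_i-p_i)$$

has norm less than one on that space. The vectors $a$ orthogonal to some $V\in\mathcal V$ are dense, so the corresponding powers $(a\cdot x)^k$ span all polynomials. On $\mathcal A$, each such power is a smooth compactly supported function of a projection with kernel in $\mathcal V$. After adding finitely many projections, we obtain operators $S'_j$ with

$$f-Jf=\sum_j(S'_jf)\circ\zeta_j.$$

Since $J$ has finite rank and smooth range, $(\mathrm{Id}-J)^{-1}=\mathrm{Id}+J(\mathrm{Id}-J)^{-1}$ is bounded on every $\mathcal C^\tau$, $\tau\in I$. Take $S_j=S'_j(\mathrm{Id}-J)^{-1}$. ∎

## 6 Proofs of Theorems 4.2 and 4.3

### 6.1 Obstructions to linearity

Suppose that a linear superposition of order $\tau$ exists, and let $Q\subset L$ be an ovaloid component of $\mathcal A$. Choose nonzero vectors $v_j\in\ker\zeta_j\cap\vec L$. Let $R_j:Q\to Q$ exchange the ends of the chords parallel to $v_j$.

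The implicit function theorem shows that $R_j$ is smooth, where near a tangency it is applied to (5.8). At a tangency the derivative is a reflection, so $R_j$ reverses orientation. Let $\Gamma$ be the countable group generated by the $R_j$.

Extend functions on $Q$ by zero, and put $P_jf=((S_jf)\circ\zeta_j)|_Q$. These maps are bounded on $\mathcal C^\tau(Q)$, and

$$\sum_jP_jf=f,\qquad(P_jf)\circ R_j=P_jf.\tag{6.1}$$

We will contradict the following observation.

**Lemma 6.1.** *Let involutions $R_1,\dots,R_C$ act on a countable set $\mathcal O$, and suppose that $\varepsilon:\mathcal O\to\{\pm1\}$ satisfies $\varepsilon\circ R_j=-\varepsilon$ for all $j$. Then the indicator of a point is not a sum $\sum_ja_j$ with $a_j\in\ell^1(\mathcal O)$ and $a_j\circ R_j=a_j$.*

*Proof.* For each $j$, the sum $\sum_z\varepsilon(z)a_j(z)$ equals its own negative and so vanishes. For the indicator of a point this sum is $\pm1$. ∎

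Fix a smooth radial function $\psi$ supported in $B_{1/2}$ with $\psi(0)=1$. Write $\psi_{y,\delta}(x)=\psi((x-y)/\delta)$ for $x,y\in Q$.

*Proof of Theorem 4.2(1).* After an affine change of coordinates, $Q=\mathbb S^s$ and $\Gamma\subset O(s+1)$. Let $c(t)$ be a unit-speed great circle with $c(0)=y$. The finite difference

$$\Delta_\delta f=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}f(c(i\delta))$$

satisfies $|\Delta_\delta f|\lesssim\delta^\tau\|f\|_\tau$, and $\Delta_\delta\psi_{y,\delta}=1$ for small $\delta$. With Haar probability measure on $O(s+1)$, define for $\gamma\in\Gamma$

$$a_j^\delta(\gamma)=\int\Delta_\delta\big((P_j\psi_{gy,\delta})\circ\gamma\circ g\big)\,dg=\int\Delta_\delta\big((P_j\psi_{\gamma^{-1}gy,\delta})\circ g\big)\,dg.$$

The first expression and (6.1) give $a^\delta_j(R_j\gamma)=a^\delta_j(\gamma)$. For almost every $g$, the points $\gamma^{-1}gy$, $\gamma\in\Gamma$, are distinct. By bounded convergence, as $\delta\to0$ the sum $\sum_ja^\delta_j(\gamma)$ tends to $1$ for $\gamma=\mathrm{id}$ and to $0$ otherwise.

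Let $\Gamma_0\subset\Gamma$ be finite. The second expression and the linearity of $P_j$ give, for suitable signs,

$$\sum_{\gamma\in\Gamma_0}|a^\delta_j(\gamma)|\lesssim\int\delta^\tau\Big\|\sum_{\gamma\in\Gamma_0}\pm\psi_{\gamma^{-1}gy,\delta}\Big\|_\tau\,dg.$$

The integrand is $\lesssim|\Gamma_0|$, and for almost every $g$ the bumps are eventually disjoint. The upper limit as $\delta\to0$ is therefore bounded independently of $\Gamma_0$. Along a subsequence, each $a^\delta_j$ converges pointwise to an $R_j$-invariant element of $\ell^1(\Gamma)$. The limits sum to the indicator of the identity. This contradicts Lemma 6.1 with $\varepsilon=\det$. ∎

*Proof of Theorem 4.2(2).* Now $\mathcal C^\tau=W^{s,\infty}$. Partition $Q$ into cells of diameter at most $\delta$, with volumes $m_i$ and sample points $y_i$. For every choice of signs,

$$\Big\|\sum_i\pm\,m_i\psi_{y_i,\delta}\Big\|_{W^{s,\infty}}\lesssim1.$$

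Apply $P_j$ and choose the signs pointwise. In each chart of a fixed atlas, we obtain $\sum_im_i|\partial^\alpha P_j\psi_{y_i,\delta}|\lesssim1$ almost everywhere, for $|\alpha|\le s$. Integrating and refining the partition gives, uniformly in $\delta$,

$$\int_Q\sum_j\|P_j\psi_{y,\delta}\|_{W^{s,1}}\,dy\lesssim1.$$

By Fatou's lemma there are $M<\infty$ and a set $Y$ of positive measure such that, for each $y\in Y$, the integrand is at most $M$ along some sequence $\delta\to0$. By Rellich's theorem, we may assume that $(P_j\psi_{y,\delta})_j$ converges in $L^1$ along this sequence. Call the limit $G^y$.

At a density point of its fixed set, a diffeomorphism has derivative equal to the identity. An orientation-reversing element of $\Gamma$ therefore has a null fixed set. Remove all these sets from $Y$.

Since $Y$ is uncountable and $L^1$ is separable, there is $y\in Y$ such that every neighbourhood of $G^y$ contains $G^{y'}$ for uncountably many $y'$. Put $\mathcal O=\Gamma y$, and choose $y_k\in Y\setminus\mathcal O$ with $G^{y_k}\to G^y$. For sufficiently small scales from the respective sequences, the functions $f_k=\psi_{y,\delta_k}-\psi_{y_k,\delta'_k}$ satisfy

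$$\|P_jf_k\|_{W^{s,1}}\le2M,\qquad\|P_jf_k\|_{L^1}\to0,\qquad f_k\to\mathbf 1_{\{y\}}\text{ pointwise on }\mathcal O.$$

On a ball of radius $\rho$ in $\mathbb R^s$, the Sobolev embedding $W^{s,1}\subset C^0$ and scaling give

$$\sup_{B_\rho}|g|\lesssim\|D^sg\|_{L^1(B_\rho)}+\rho^{-s}\|g\|_{L^1(B_\rho)}.$$

Apply this on disjoint coordinate balls about the points of a finite set $\mathcal O_0\subset\mathcal O$. We get

$$\limsup_k\sum_{z\in\mathcal O_0}|P_jf_k(z)|\lesssim M,$$

with a constant independent of $\mathcal O_0$. Along a subsequence, each $P_jf_k$ thus converges pointwise on $\mathcal O$ to an $R_j$-invariant element of $\ell^1(\mathcal O)$. The limits sum to $\mathbf 1_{\{y\}}$.

Let $\varepsilon(\gamma y)$ be the orientation sign of $\gamma$. It is well defined because no orientation-reversing element fixes $y$. This contradicts Lemma 6.1. ∎

### 6.2 Nonlinear superpositions

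**Lemma 6.2.** *Let $s\ge2$, let $\tau>0$ be a noninteger, and let $g_1,\dots,g_m$ be the rotations in Lemma A.2. Every $f\in\mathcal C^\tau(\mathbb S^s)$ of mean zero can be written as*

$$f=\sum_i(f_i-f_i\circ g_i),\qquad\|f_i\|_\tau\lesssim\|f\|_\tau.$$

*Proof.* Apply Lemma A.2 to the indicators of the sets $\{u>t\}$ and integrate in $t$. This gives

$$\Big\|u-\int u\Big\|_{L^1}\lesssim\sum_i\|u-u\circ g_i^{-1}\|_{L^1}.$$

For bounded $f$ of mean zero, the functional $(u-u\circ g_i^{-1})_i\mapsto\int fu$ therefore has norm $\lesssim\|f\|_\infty$. By the Hahn–Banach theorem, the equation has a solution with $\|f_i\|_\infty\lesssim\|f\|_\infty$.

By Lemma A.3, write $f=\sum_kp_k$ with $\deg p_k\le2^k$ and $\|p_k\|_\infty\lesssim2^{-k\tau}\|f\|_\tau$. Subtracting means, we may assume that each $p_k$ has mean zero. Solve the equation for $p_k$ in $L^\infty$, and apply the operator $\Lambda_{2^k}$ of Lemma A.3. This gives polynomial solutions of degree at most $2^{k+1}$ and size $\lesssim2^{-k\tau}\|f\|_\tau$. Their sums over $k$ have the required Hölder bounds, again by Lemma A.3. ∎

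*Proof of Theorem 4.3.* Suppose that no component is an ellipse. If $s=1$, Theorem 4.1 applies.

If $s\ge2$, use Section 5 with $\mathcal V=\mathbb G$ and $\tau_0=\tau$. By Lemma 5.4, $\mathcal A\setminus F$ is a compact set of good points, and $F=\Omega$ is a finite union of ellipsoids. On each ellipsoid, subtract the mean of $f$ and apply Lemma 6.2 and (5.5). We obtain

$$f=\sum_jg_j\circ\zeta_j+\sum_i\alpha_ie_i,\qquad\sum_j\|g_j\|_\tau+\sum_i|\alpha_i|\lesssim\|f\|_\tau,$$

where the projections and the smooth functions $e_i$ do not depend on $f$. Replace each $e_i$ by a sufficiently close polynomial, as in the proof of Theorem 4.1. The remainder then has norm at most $\|f\|_\tau/2$. Iterating gives a superposition.

Conversely, let a component be an ellipse, parametrized as an affine image of $(\cos\theta,\sin\theta)$. Given projections $\zeta_j$, there are angles $\theta_j$ such that every $G_j=g_j\circ\zeta_j$ is even about $\theta_j$. If $g_j\in\mathcal C^\tau$, then

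$$\Big|\int_0^{2\pi}G_j\sin N\theta\,d\theta\Big|=|\sin N\theta_j|\,\Big|\int_0^{2\pi}G_j\cos N(\theta-\theta_j)\,d\theta\Big|\lesssim|\sin N\theta_j|\,N^{-\tau}.$$

Dirichlet's approximation theorem gives positive integers $N_k$, with $N_{k+1}\ge2N_k$, such that $\sin N_k\theta_j\to0$ for every $j$. The $N_k$-th sine coefficient of $\sum_jG_j$ is therefore $o(N_k^{-\tau})$. The lacunary series $\sum_kN_k^{-\tau}\sin N_k\theta$ belongs to $\mathcal C^\tau$, since $\tau$ is not an integer, and it violates this estimate. ∎

## 7 The Curse of Dimensionality

We now return to the networks in (1.1). Following [1], let $\mathcal F_{d,K}(\mathcal W,\mathcal D,\mathcal B)$ consist of the ReLU networks with $d$ inputs, $K$ outputs, $\mathcal D$ hidden layers of width at most $\mathcal W$, and

$$\|(W_{\mathcal D},b_{\mathcal D})\|\prod_{i<\mathcal D}\max\{\|(W_i,b_i)\|,1\}\le\mathcal B.$$

We take the norm of a matrix to be the largest $\ell_1$ norm of a row. Denote the Euclidean approximation error by

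$$\mathcal E(\mathcal W,\mathcal D,\mathcal B)=\sup_{\|g\|_\tau\le1}\ \inf_{\phi\in\mathcal F_{s,1}(\mathcal W,\mathcal D,\mathcal B)}\ \sup_{|z|\le1}|g(z)-\phi(z)|.$$

Constants in this section may depend on $\mathcal A$, $\tau$ and the projections.

**Theorem 7.1.** *Let $\zeta_1,\dots,\zeta_C$ give a superposition of order $\tau$ on $\mathcal A$. There is $c>0$ with the following property. For every $\kappa=(\kappa_1,\dots,\kappa_K)$ with $\|\kappa_i\|_\tau\le1$, some network $\phi\in\mathcal F_{d,K}(CK\mathcal W,\mathcal D,c\mathcal B)$ of the form (1.1) satisfies*

$$\sup_{\mathcal A}\|\phi-\kappa\|_2\le c\sqrt K\,\mathcal E(\mathcal W,\mathcal D,\mathcal B).$$

*For $\tau<(s+3)/2$ and $\mathcal D=1$, the right side is $\lesssim\sqrt K\big(\mathcal W^{-\tau/s}+\mathcal B^{-2\tau/(s+3-2\tau)}\big)$.*

*Proof.* Rescale each $\zeta_j$ so that $\|\zeta_j\|\le1$ and $\zeta_j(\mathcal A)\subset B_1$. Write $\kappa_i=\sum_jg_{ij}\circ\zeta_j$ with $\|g_{ij}\|_\tau\le c_0$. Approximate each $g_{ij}/c_0$ to within $2\mathcal E$, and multiply the output by $c_0$.

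By positive homogeneity of the ReLU, each network can be rewritten with hidden layers of norm at most one and an output layer of norm at most $c_0\mathcal B$. Absorb $\zeta_j$ into its first layer. Place the $CK$ networks side by side and add their outputs over $j$. The result has norm at most $Cc_0\mathcal B$ and error at most $2Cc_0\mathcal E$ in each coordinate. The last assertion follows from Lemma A.4. ∎

The exponent $2\tau/(s+3-2\tau)$ exceeds the exponent $\tau/(s+1)$ stated in [1, Theorem 6.1]. The Euclidean rate is due to Yang and Zhou [20], and the superposition makes it available on $\mathcal A$. Standard statistical estimates then give an excess risk bound.

**Corollary 7.2.** *In the setting of Theorem 7.1, let $\mathcal A\subset[0,1]^d$, $\tau<(s+3)/2$ and $\mathcal W\ge\mathcal B^{2s/(s+3-2\tau)}$. Let $(x_i,y^\eta_i)_{i\le n}$ be strictly stationary, with $x_i\in\mathcal A$ and $\beta$-mixing coefficients $\beta_a$. Suppose that $\ell(\mathrm{softmax}(\cdot),y)$ is $\lambda$-Lipschitz in the Euclidean norm for every $y$, and that the loss at zero logits is integrable. Put $f_0=\mathrm{softmax}\circ\kappa$ and $\mathcal L^\eta(f)=\mathbb E\,\ell(f(X),Y^\eta)$. If $\hat f$ minimizes the empirical risk over $\mathrm{softmax}\circ\mathcal F_{d,K}(CK\mathcal W,1,c\mathcal B)$, then for every divisor $a$ of $n$,*

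$$\mathbb E\big[\mathcal L^\eta(\hat f)-\mathcal L^\eta(f_0)\big]\lesssim\lambda K\mathcal B\sqrt{a/n}+\lambda\sqrt K\,\mathcal B\beta_a+\lambda\sqrt K\,\mathcal B^{-2\tau/(s+3-2\tau)}.$$

*Proof.* Subtract from the loss its value at zero logits. This leaves the minimizers unchanged and makes the loss $\lesssim\lambda\sqrt K\mathcal B$ in absolute value on the class. As in [1, Lemma 5.1], the excess risk is at most twice the uniform deviation of the empirical risk, plus $\lambda$ times the approximation error. Theorem 7.1 gives the third term.

Split the sample into the $a$ residue classes of the index. By Lemma A.5(1), replacing a class by independent observations changes its expected uniform deviation by $\lesssim\lambda\sqrt K\mathcal B\beta_a$. For $n/a$ independent observations, symmetrization and Lemma A.5(2) and (3) bound the expected deviation by a constant times $\lambda K\mathcal B\sqrt{a/n}$. Averaging over the classes finishes the proof. ∎

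## 8 Conclusion

Sums over linear charts can represent Hölder functions on a compact manifold without loss of smoothness, although a partition of unity does not produce the representation. For $\tau\ne s$, ellipsoids are the only obstruction to a bounded linear decomposition. For noninteger $\tau$, ellipses are the only obstruction once nonlinear decompositions are allowed. At $\tau=s$, linear decomposition fails on every ovaloid.

Our proof gives no effective bound on the number $C$ of projections or on the norms of the $S_j$. It also leaves open the existence of nonlinear superpositions at $\tau=s$, and at integer exponents on ellipsoids. Whether the constants can be controlled by curvature and a quantitative distance from quadrics is a natural next question.

## Appendix A. Useful Lemmas

**Lemma A.1.** *Let $X\subset Y$ be a compact inclusion of Banach spaces. If a linear map $E:X\to X$ satisfies $\|Ef\|_X\le\vartheta\|f\|_X+c\|f\|_Y$ with $\vartheta<1$, then $\mathrm{Id}-E$ is Fredholm of index zero.*

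*Proof.* For $0\le t\le1$, we have $(1-\vartheta)\|f\|_X\le\|(\mathrm{Id}-tE)f\|_X+c\|f\|_Y$. By compactness, $\mathrm{Id}-tE$ has finite-dimensional kernel and closed range. The index is constant along a continuous path of semi-Fredholm operators [21, Chapter IV]. ∎

**Lemma A.2** (Margulis, Sullivan and Drinfeld; see [22]). *For $s\ge2$, there are $g_1,\dots,g_m\in SO(s+1)$ such that, with normalized surface measure,*

$$\Big\|u-\int u\Big\|_{L^2}^2\lesssim\sum_i\|u-u\circ g_i\|_{L^2}^2\qquad\text{for all }u\in L^2(\mathbb S^s).$$

**Lemma A.3** (see [23, Chapters 2 and 4]). *There are uniformly bounded linear maps $\Lambda_N$ on $L^\infty(\mathbb S^s)$ that commute with rotations, fix the polynomials of degree at most $N$, and take values in the polynomials of degree at most $2N$. For noninteger $\tau>0$, the norm $\|f\|_\tau$ is equivalent to the infimum of $\sup_k2^{k\tau}\|p_k\|_\infty$ over all polynomial expansions $f=\sum_{k\ge0}p_k$ with $\deg p_k\le2^k$.*

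**Lemma A.4** ([20, Corollary 2.4]). *Let $0<\tau<(s+3)/2$ and $\|g\|_\tau\le1$. On the unit ball of $\mathbb R^s$, the function $g$ can be approximated with uniform error $\lesssim N^{-\tau/s}+M^{-2\tau/(s+3-2\tau)}$ by a sum*

$$\sum_{i=1}^Na_i\max\{v_i\cdot(z,1),0\},\qquad|v_i|=1,\quad\sum_i|a_i|\le M.$$

**Lemma A.5.**

1. (Berbee's coupling; see [24].) *For a strictly stationary sequence $(z_i)$ in a Euclidean space, the subsequence $z_a,z_{2a},\dots$ can be coupled with independent variables $z'_1,z'_2,\dots$ of the same marginal law so that $\mathrm{Prob}(z_{ia}\ne z'_i)\le\beta_a$.*
2. ([25].) *If the functions $h_i:\mathbb R^K\to\mathbb R$ are $\lambda$-Lipschitz and $\rho_i,\rho_{ik}$ are independent uniform signs, then for any class of $\mathbb R^K$-valued maps $\phi$,*
$$\mathbb E\sup_\phi\sum_i\rho_ih_i(\phi(x_i))\le\sqrt2\,\lambda\,\mathbb E\sup_\phi\sum_{i,k}\rho_{ik}\phi_k(x_i).$$
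3. (See [19].) *For $x_1,\dots,x_m\in[0,1]^d$,*
$$\mathbb E\sup_{\phi\in\mathcal F_{d,1}(\mathcal W,1,\mathcal B)}\sum_i\rho_i\phi(x_i)\lesssim\mathcal B\sqrt{m\log(2d+2)}.$$

## Appendix B. The Symmetries of Convex Quadrics

**Lemma B.1.** *Let $Q=\{q=0\}\subset L$ be a convex quadric and let $x\in Q$.*

1. *Any neighbourhood of $x$ in $Q$ determines $L$, and determines $q$ up to a scalar.*
2. *Restriction of the derivative to $T_xQ$ is a determinant-preserving isomorphism from the symmetries fixing $x$ onto the orthogonal group of $q_2|_{T_xQ}$. In particular, these symmetries are generated by the $R_e$ with $0\ne e\in T_xQ$.*
3. *For each nonzero $e\in T_xQ$, there are $y,z\in Q$ arbitrarily close to $x$, with $x,y,z$ distinct, such that $R_e=R_{z-x}R_{y-z}R_{x-y}$.*

*Proof.* (1) The neighbourhood affinely spans $L$. Let a polynomial $\tilde q$ of degree at most two vanish on it. After subtracting a multiple of $q$, we may assume $d\tilde q_x=0$. Then $\tilde q$ is homogeneous about $x$, so it vanishes on all lines joining $x$ to nearby points of $Q$. These lines cover an open subset of $L$, whence $\tilde q=0$.

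(2) The linear part of a symmetry fixing $x$ preserves $q_2$ and $dq_x$. The $q_2$-orthogonal complement of $T_xQ$ is a complementary line on which $dq_x\ne0$, so it is fixed pointwise. This gives injectivity and equality of determinants. The $R_e$ with $e\in T_xQ$ restrict to all orthogonal reflections, which gives surjectivity.

(3) Take a two-dimensional affine plane in $L$ through $x$ whose direction space meets $T_xQ$ exactly in $\mathbb Re$. Choose $y,z$ near $x$ on its intersection with $Q$. The three short chords are almost tangent, so their reflections are defined. The product $g=R_{z-x}R_{y-z}R_{x-y}$ fixes $x$, has determinant $-1$, and moves every point parallel to the plane. Hence $Dg-\mathrm{Id}$ maps $T_xQ$ into $\mathbb Re$. An orthogonal map with these properties is the reflection along $e$, so $g=R_e$ by (2). ∎
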